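\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exact formation control with binary information: a convergence criterion and a design for sampled, noisy and switching sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strictly passive agents that sense only the signs of their relative position errors. They must reach a formation, track a leader's velocity and reject matched disturbances, where velocity and disturbances are sums of constants and sinusoids of known frequencies. On fixed connected undirected graphs, we give a necessary and sufficient condition for the controller of Jafarian and De Persis to succeed. With one leader, extra integrators always enforce it. We then design a controller for agents that have labels and a common clock. It achieves the task exactly, almost surely and from every initial state, from periodically sampled signs on directed switching graphs that are uniformly jointly rooted at the leader. The signs may be corrupted by noise of unknown law, with zero median and a density bounded above and below near zero. If the agents' own transients are $O(t^{-1/2})$, the error is $O(t^{-1/2}\log^4t)$. Under Gaussian noise no controller improves the exponent $1/2$.
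\end{abstract}

\section{Introduction}
Formation control asks a group of agents to take up prescribed relative positions while moving with a common velocity. Passivity gives a systematic solution when relative positions are measured accurately \cite{arcak,bai}. Jafarian and De Persis \cite{jdp} showed that one bit per coordinate can be enough: an agent only has to know on which side of its prescribed position each neighbor lies. Their result is complete in the absence of disturbances and partial in their presence. It also requires the bits to be available continuously, without errors, and on a fixed undirected graph. This paper addresses both limitations.

{\it Literature review.} Sign feedback for consensus was studied in \cite{cortes,chen}, and practical coordination of passive systems under quantization in \cite{dpj}. For single integrators, chattering can be removed by hysteresis \cite{cdf} or by self-triggering \cite{dpf}.

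For the general problem with disturbances, \cite[Proposition 3]{jdp} proves boundedness and convergence to an invariant set. The formation is shown to be reached in two cases. In the first, all exogenous signals are constant. In the second, the velocity is known to all agents, the graph is a tree, and each disturbance component is one sinusoid. A further design \cite[Proposition 4]{jdp} needs a model of the agents, constant input matrices, full-state outputs and quadratic dissipation. Time-varying graphs, asymmetric measurement noise and chattering are listed in \cite{jdp} as open problems.

Noisy binary data have since been studied in a related model, in which the state of a neighbor is compared with a fixed threshold \cite{zwb,an,wang}. An et al.\ \cite{an} obtain consensus of linear agents with mean-square error $O(1/t)$ on fixed or Markovian graphs. Wang et al.\ \cite{wang} treat single integrators on a fixed directed graph. They obtain exact tracking of a leader whose state converges, and approximate tracking of a leader whose state is bounded. Both papers use a known Gaussian noise law and a known bound on the states. A leader with nonzero mean velocity obeys no such bound.

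{\it Main contribution.} We keep the general agents and the skew-symmetric exosystems of \cite[Proposition 3]{jdp}.

First, we determine when the controller of that proposition succeeds on a fixed connected undirected graph (Proposition \ref{p1}). The condition is that certain subspaces, computed from the internal models, be linearly independent. It does not involve the edges of the graph or the agents' dynamics. With one leader, it holds after adding one integrator per coordinate to the followers' velocity model.

Second, we give a design that covers the three open problems together (Proposition \ref{p2}). The bits are sampled with an arbitrary fixed period and may be noisy (Assumption \ref{a2}). The graph is directed, switching and uniformly jointly rooted at the leader (Assumption \ref{a1}). The control signals are continuously differentiable, and convergence is exact, global and almost sure. The controller uses neither the noise law, nor the connectivity window, nor any bound on the initial errors or on the leader's speed. When the agents' own transients are $O(t^{-1/2})$, its rate is within a logarithmic factor of a lower bound valid for all controllers under Gaussian noise (Proposition \ref{p3}). In exchange, this design needs a common clock, agent labels and probing motions, and its commands are not finite-valued.

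Section \ref{s2} states the problem. Section \ref{s3} analyzes the controller of \cite{jdp}, and Section \ref{s4} presents the new design. Section \ref{s5} gives examples and Section \ref{s6} concludes. Standard tools are recalled in the Appendix.

{\it Notation.} $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ denote range and null space, $\otimes$ the Kronecker product, and $\|\cdot\|$ the Euclidean norm. The function $\sign$ acts componentwise, with $\sign0=1$. The set $\mathcal K\sign z$ consists of the vectors $s$ with $\|s\|_\infty\le1$ and $s^Tz=\|z\|_1$. A trigonometric polynomial is a finite sum of constants and sinusoids of arbitrary frequencies, and its mean is its constant term.

\section{Preliminaries}\label{s2}
\subsection{The multi-agent system}
There are $N\ge2$ agents, with positions $x_i\in\R^p$ and dynamics
\begin{equation}\label{agent}
\dot x_i=y_i+v_i^r,\qquad \dot\xi_i=f_i(\xi_i)+g_i(\xi_i)(u_i+d_i),\qquad y_i=h_i(\xi_i).
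\end{equation}
Agent $i$ measures its velocity error $y_i$, and chooses its input $u_i$ and its reference velocity $v_i^r$. The maps $f_i,g_i,h_i$ are locally Lipschitz, $f_i(0)=0$, $h_i(0)=0$, and $g_i(0)$ has full column rank. Each agent is strictly passive:
\begin{equation}\label{pass}
\nabla S_i(\xi_i)^T\big(f_i(\xi_i)+g_i(\xi_i)u\big)\le-W_i(\xi_i)+h_i(\xi_i)^Tu\qquad\text{for all }\xi_i,u.
\end{equation}
Here $S_i$ is $C^1$, positive definite and radially unbounded, and $W_i$ is continuous and positive definite. The desired velocity and the disturbances are generated by
\begin{equation}\label{exo}
\dot w^v=\Phi w^v,\quad v^*=\Gamma^vw^v,\qquad \dot w_i^d=\Phi_i^dw_i^d,\quad d_i=\Gamma_i^dw_i^d,
\end{equation}
with $\Phi$ and $\Phi_i^d$ skew-symmetric. The matrices in \eqref{exo} are known. The signal $v^*$ is available only to a set $\mathcal L$ of leaders, with $1\in\mathcal L$. The other agents are called followers. These hypotheses are in force throughout.

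\subsection{Problem statement}
The formation is specified by constant vectors $x_i^*$. Put $\tilde x_i=x_i-x_i^*$ and
\[
\mathcal E(t)=\max_i\big(\|\tilde x_i(t)-\tilde x_1(t)\|+\|\dot x_i(t)-v^*(t)\|\big).
\]
The goal is $\mathcal E(t)\to0$. The only information agent $i$ receives about a neighbor $j$ is the sign of $\tilde x_j-\tilde x_i$, or a noisy sample of it. No messages are exchanged.

Both controllers below use the disturbance model of \cite{jdp},
\begin{equation}\label{imd}
\dot\theta_i=\Phi_i^d\theta_i+(\Gamma_i^d)^Ty_i,
\end{equation}
and we write $\tilde\theta_i=\theta_i-w_i^d$.

\section{Analysis with continuous sensing and matched disturbances}\label{s3}
In this section the graph is fixed, undirected and connected, with incidence matrix $B$. Let $\tilde z=(B^T\otimes I_p)\tilde x$, and let $\lambda_i\in\R^p$ be the $i$th block of $\lambda=(B\otimes I_p)\sign\tilde z$. The controller of \cite{jdp} consists of \eqref{imd} and
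\begin{equation}\label{old}
\begin{aligned}
&u_i=-\lambda_i-\Gamma_i^d\theta_i &&\text{for all }i,\\
&v_i^r=v^* &&\text{for }i\in\mathcal L,\\
&v_i^r=\Gamma^v\eta_i,\quad\dot\eta_i=\Phi\eta_i-(\Gamma^v)^T\lambda_i&&\text{for }i\notin\mathcal L.
\end{aligned}
\end{equation}
For followers put $\tilde\eta_i=\eta_i-w^v$ and $\tilde v_i=\Gamma^v\tilde\eta_i$. For leaders put $\tilde v_i=0$. The Krasowskii solutions of the closed loop are the locally absolutely continuous functions that satisfy, for almost every $t$,
\begin{equation}\label{cl}
\begin{aligned}
\dot{\tilde z}&=(B^T\otimes I_p)(y+\tilde v),&
\dot\xi_i&=f_i(\xi_i)-g_i(\xi_i)(\lambda_i+\Gamma_i^d\tilde\theta_i),\\
\dot{\tilde\eta}_i&=\Phi\tilde\eta_i-(\Gamma^v)^T\lambda_i,&
\dot{\tilde\theta}_i&=\Phi_i^d\tilde\theta_i+(\Gamma_i^d)^Ty_i,
\end{aligned}
\end{equation}
where now $\lambda=(B\otimes I_p)s$ for some $s(t)\in\mathcal K\sign\tilde z(t)$.

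The constant forces that the internal models of agent $i$ can absorb without producing motion form the subspace
\[
\Lambda_i=\begin{cases}
\Gamma_i^d\,\mathcal N(\Phi_i^d),&i\in\mathcal L,\\[1mm]
\{a\in\Gamma_i^d\,\mathcal N(\Phi_i^d):\ (\Gamma^v)^Ta\in\Phi\,\mathcal N(\Gamma^v)\},&i\notin\mathcal L.
\end{cases}
\]
We show that these forces are the only obstruction. Oscillating obstructions are excluded with the help of the following fact.

\begin{lemma}\label{l1}
Let $z_1,\dots,z_n$ be real analytic on an open interval. If $\sum_k|z_k|$ is real analytic, then no $z_k$ changes sign.
\end{lemma}
\begin{proof}
Suppose that some $z_k$ changes sign at $t_0$. Multiply each function by $\pm1$ so that it is nonnegative just to the right of $t_0$. Let $P$ be the sum of those that change sign at $t_0$, and $Q$ the sum of the others. Near $t_0$, the function $\sum_k|z_k|$ equals $Q+P$ on the right and $Q-P$ on the left. Analyticity gives $P\equiv0$. But $P>0$ just to the right of $t_0$.
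\end{proof}

\begin{proposition}\label{p1}
On a fixed connected undirected graph, all Krasowskii solutions of \eqref{cl} are bounded and defined for all $t\ge0$. They all satisfy $\mathcal E(t)\to0$ if and only if
\begin{equation}\label{crit}
a_i\in\Lambda_i,\quad a_1+\dots+a_N=0\qquad\Longrightarrow\qquad a_1=\dots=a_N=0.
\end{equation}
If \eqref{crit} fails, there are equilibria with $\|\tilde z\|$ arbitrarily large.
\end{proposition}
\begin{proof}
We start from the Lyapunov function of \cite{jdp},
\[
V=\|\tilde z\|_1+\sum_iS_i(\xi_i)+\tfrac12\|\tilde\eta\|^2+\tfrac12\|\tilde\theta\|^2.
\]
An absolutely continuous function has zero derivative almost everywhere on its zero set, so $\frac{d}{dt}\|\tilde z\|_1=s^T\dot{\tilde z}=\lambda^T(y+\tilde v)$ almost everywhere. With \eqref{pass} and skew-symmetry, this gives $\dot V\le-\sum_iW_i(\xi_i)$. Hence solutions are bounded and complete, and $\xi\to0$ by Barbalat's lemma.

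{\it Sufficiency.} Assume \eqref{crit}. From each point of the $\omega$-limit set of a solution there starts a bounded solution with $\xi\equiv0$ (see the Appendix). It suffices to show that such a solution has $\tilde z\equiv0$ and $\tilde v\equiv0$.

Along it, $\dot{\tilde\theta}_i=\Phi_i^d\tilde\theta_i$. Since $g_i(0)$ has full column rank, $\lambda_i=-\Gamma_i^d\tilde\theta_i$ almost everywhere. So $\tilde\theta$ is a trigonometric polynomial, and so is $\lambda$ after a change on a null set. By \eqref{cl}, $\tilde\eta$ and $\tilde z$ are finite sums of polynomials times sinusoids. Being bounded, they too are trigonometric polynomials.

Denote means by bars. Taking means in \eqref{cl} gives
\[
\Phi_i^d\bar\theta_i=0,\qquad\bar\lambda_i=-\Gamma_i^d\bar\theta_i,\qquad
\Phi\bar\eta_i=(\Gamma^v)^T\bar\lambda_i\ \ (i\notin\mathcal L),\qquad(B^T\otimes I_p)\bar v=0.
\]
The graph is connected and $\bar v_1=0$, so $\Gamma^v\bar\eta_i=\bar v_i=0$ for every follower. Thus $\bar\lambda_i\in\Lambda_i$ for all $i$. The columns of $B$ sum to zero, so $\sum_i\bar\lambda_i=0$, and \eqref{crit} yields $\bar\lambda=0$.

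Write $\tilde z=(B^T\otimes I_p)J\tilde z$, with $J$ the pseudoinverse of $B^T\otimes I_p$. Then $\|\tilde z\|_1=\tilde z^Ts=(J\tilde z)^T\lambda$ almost everywhere. The two ends of this identity are continuous, so they agree everywhere and $\|\tilde z\|_1$ is analytic. By Lemma \ref{l1}, each component of $\tilde z$ either vanishes identically or keeps one strict sign outside a discrete set. Therefore
\[
\|\bar z\|_1=\bar z^Ts(t)=(J\bar z)^T\lambda(t)\qquad\text{for almost every }t.
\]
Taking means gives $\|\bar z\|_1=(J\bar z)^T\bar\lambda=0$. A trigonometric polynomial of constant sign and zero mean has zero mean square, and so vanishes. Hence $\tilde z\equiv0$. Then $(B^T\otimes I_p)\tilde v\equiv0$, and $\tilde v_1=0$ gives $\tilde v\equiv0$.

{\it Necessity.} Let $a=(a_1,\dots,a_N)\ne0$ violate \eqref{crit}. Its blocks sum to zero, so $a\in\mathcal R(B\otimes I_p)$. Within this subspace,
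\[
Z=\{(B\otimes I_p)s:\|s\|_\infty\le1\}
\]
is a compact convex neighborhood of the origin. Scale $a$ so that it lies on the relative boundary of $Z$, and write $a=(B\otimes I_p)s$ with $\|s\|_\infty\le1$. Let $x\in\mathcal R(B\otimes I_p)$ be a nonzero outer normal to $Z$ at $a$, and put $\tilde z=(B^T\otimes I_p)x\neq0$. Then
\[
\tilde z^Ts=x^Ta=\max_{a'\in Z}x^Ta'=\|\tilde z\|_1,
\]
so $s\in\mathcal K\sign\tilde z$. Choose $\tilde\theta_i\in\mathcal N(\Phi_i^d)$ with $\Gamma_i^d\tilde\theta_i=-a_i$. For followers choose $\tilde\eta_i\in\mathcal N(\Gamma^v)$ with $\Phi\tilde\eta_i=(\Gamma^v)^Ta_i$. Together with $\xi=0$ this is an equilibrium of \eqref{cl}, and it remains one if $\tilde z$ is multiplied by a positive number.
\end{proof}

\begin{corollary}\label{c1}
On any fixed connected undirected graph, the controller \eqref{imd}, \eqref{old} gives $\mathcal E(t)\to0$ in each of the following cases:
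\begin{enumerate}
\item[(i)] $\mathcal L=\{1\}$ and $\Gamma^v\mathcal N(\Phi)=\R^p$;
\item[(ii)] at most one of the matrices $\Phi_i^d$ is singular.
\end{enumerate}
With one leader, (i) can always be enforced by replacing $\Phi$ with ${\rm diag}(\Phi,0_{p\times p})$ and $\Gamma^v$ with $(\Gamma^v\ \ I_p)$.
\end{corollary}
\begin{proof}
If $(\Gamma^v)^Ta=\Phi\eta$ and $\Phi w=0$, then $a^T\Gamma^vw=-\eta^T\Phi w=0$. So in case (i), $\Lambda_i=\{0\}$ for every follower. In both cases at most one $\Lambda_i$ is nontrivial, and \eqref{crit} holds. The enlarged exosystem is skew-symmetric and still generates $v^*$.
\end{proof}

Case (i) contains the constant-signal case of \cite[Corollary 1]{jdp}. Case (ii) frees \cite[Corollary 2]{jdp} from the tree assumption, from the restriction to single sinusoids, and from the need for all agents to know $v^*$.

\section{A controller design for sampled, noisy and switching sensing}\label{s4}
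From now on $\mathcal L=\{1\}$. Noisy samples create a conflict. The corrections must vanish for the formation to be exact, but vanishing corrections may never catch a leader that moves away at an unknown speed. We resolve it with searches whose step is proportional to the distance already covered. The step then becomes large only when the error is large.

Each of the $p$ coordinates is treated by a separate copy of the scheme below. We describe one copy and write positions as scalars.

\subsection{The sensing model}
Let $\omega_1,\dots,\omega_{n_\omega}$ be the distinct positive frequencies of $\Phi$, let $r=2n_\omega+1$, and put
\[
\phi(t)=(1,\cos\omega_1t,\sin\omega_1t,\dots,\cos\omega_{n_\omega}t,\sin\omega_{n_\omega}t)^T,\qquad\mathbf e=(1,0,\dots,0)^T.
\]
Then $\|\phi(t)\|\le r$, and $\int_0^tv^*=\nu^*t+\phi(t)^Tc^*$ for some $\nu^*\in\R$, $c^*\in\R^r$ unknown to the followers.

Fix any $T>0$ and divide time into {\it rounds} $[nT,(n+1)T)$. A {\it link} is a pair $(j,i)$ with $i\ne1$ and $j\ne i$, through which $i$ may sense $j$. Assign to each link $r$ phases $\tau_{ijl}\in(0,T)$, so that all phases of all links are distinct and $\phi(\tau_{ij1}),\dots,\phi(\tau_{ijr})$ are linearly independent. This is possible because the entries of $\phi$ are linearly independent on every interval. The times $nT+\tau_{ijl}$ are the {\it reading instants} of the link. A time shift multiplies $\phi$ by an orthogonal matrix. Hence there is $\alpha\in(0,1]$ such that
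\begin{equation}\label{pe}
\max_l|\phi(nT+\tau_{ijl})^Tc|\ge\alpha\|c\|\qquad\text{for all links, all }n\text{ and all }c\in\R^r.
\end{equation}
The agents know $N$, their labels and the phases, and share a clock.

If link $(j,i)$ is available at one of its reading instants, agent $i$ receives one bit $s\in\{-1,1\}$ about the current value of $a=\tilde x_j-\tilde x_i$. Let $G(n)$ be the directed graph of the links that are available at all their $r$ instants in round $n$.

\begin{assumption}\label{a1}
The sequence $G(n)$ is deterministic. There is an integer $H$ such that the union of any $H$ consecutive graphs contains a directed path from agent $1$ to every other agent.
\end{assumption}

\begin{assumption}\label{a2}
There are $\kappa\in(0,1]$ and $\sigma\ge0$ such that the conditional expectation $\bar s$ of each bit, given all bits read at earlier instants, satisfies
\begin{equation}\label{noise}
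a\bar s\ge\frac{\kappa a^2}{|a|+\sigma},\qquad|\bar s|\le\frac{|a|}{\kappa(|a|+\sigma)}\qquad\text{whenever }|a|+\sigma>0.
\end{equation}
\end{assumption}

Exact signs satisfy Assumption \ref{a2} with $\sigma=0$. So do signs flipped independently with a fixed probability below $1/2$. The case $\sigma>0$ covers $s=\sign(a+\text{noise})$, where the noise is independent of the past, has median zero, and has a density between two fixed positive constants on $[-\sigma,\sigma]$. The noise may be asymmetric and need not have a mean. The agents do not know $H$, $\kappa$ or $\sigma$.

\subsection{The controller}
{\it Local loop.} Each agent implements \eqref{imd} and
\begin{equation}\label{local}
u_i=-\Gamma_i^d\theta_i,\qquad v_i^r=\dot q_i-\zeta_i,\qquad\dot\zeta_i=-\zeta_i+y_i,\quad\zeta_i(0)=0.
\end{equation}
Here $q_i$ is a planned displacement with $q_i(0)=0$, and the leader takes $q_1(t)=\int_0^tv^*$. This form of reference velocity goes back to Slotine and Li \cite{sl}. It gives
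\begin{equation}\label{pos}
x_i(t)=x_i(0)+q_i(t)+\zeta_i(t).
\end{equation}
The derivative of $S_i+\frac12\|\tilde\theta_i\|^2$ is at most $-W_i(\xi_i)$. Hence $\xi_i$ and $\theta_i$ are bounded, $\xi_i\to0$ by Barbalat's lemma, and $y_i,\zeta_i\to0$. These signals do not depend on the bits.

{\it Schedule.} Time is divided into {\it stages} $k=1,2,\dots$. Stage $k$ consists of $k$ {\it blocks}, each of $k4^k$ rounds and so of duration $\ell_k=k4^kT$. Blocks are numbered $m=0,1,\dots$, block $m$ starts at time $T_m$, and $m_k$ is the first block of stage $k$. Follower $i$ stores
\begin{itemize}
\item a slope $\nu_i(k)\in\R$, constant in each stage, with $\nu_i(1)=0$;
\item a vector $c_i(m)\in\R^r$, constant in each block, with $c_i(0)=0$;
\item a search vector $\hat\Delta_{ij}\in\R^r$ for each link $(j,i)$, constant in each round.
\end{itemize}
The updates below are made in the order given, immediately after the last reading instant of the round, block or stage concerned.

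{\it Search.} In each block of stage $k$, the vector $\hat\Delta_{ij}$ restarts from $\hat\Delta_0=0$. It takes one step after each of the first $4^k$ rounds of the block whose graph contains $(j,i)$:
\begin{equation}\label{search}
\begin{gathered}
\hat\Delta_{n+1}=\hat\Delta_n+2^{-k}\rho_n\gamma_n,\qquad\gamma_n=\frac1{r^2}\sum_{l=1}^r\phi(t_l)s_l,\\
\rho_n=\max\{\exp(-k^2),\|\hat\Delta_0\|,\dots,\|\hat\Delta_n\|\}.
\end{gathered}
\end{equation}
Here $t_l$ and $s_l$ are the instants and bits of the link in that round, so $\|\gamma_n\|\le1$. The search is {\it complete} if all $4^k$ steps are taken.

{\it Averaging.} Let $\mathcal C_i(m)$ be the set of $j$ for which the search on $(j,i)$ is complete in block $m$. At the end of each block and of each stage, respectively, set
\begin{align}
c_i(m+1)&=c_i(m)+\ell_k\nu_i(k)\mathbf e+\frac1N\sum_{j\in\mathcal C_i(m)}\hat\Delta_{ij},\label{avg}\\
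\nu_i(k+1)&=\frac{\mathbf e^T\big(c_i(m_{k+1})-c_i(m_k)\big)}{k\ell_k}.\label{slope}
\end{align}

{\it Motion.} Let $\tau$ be a reading instant of any link, available or not, in block $m$ of stage $k$. Using the values in force in the round of $\tau$, define
\[
P_i^\tau(t)=\phi(t)^Tc_i(m)+\nu_i(k)(t-T_m)+
\begin{cases}\phi(t)^T\hat\Delta_{ij}&\text{if $\tau$ belongs to a link }(j,i),\\0&\text{otherwise.}\end{cases}
\]
Count $\tau=0$ as an instant too, with $P_i^0=0$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Between consecutive instants $\tau<\tau'$, put
\begin{equation}\label{blend}
q_i(t)=P_i^\tau(t)+\chi\Big(\frac{t-\tau}{\tau'-\tau}\Big)\big(P_i^{\tau'}(t)-P_i^\tau(t)\big).
\end{equation}
The function $q_i$ is smooth. It is also causal, since $P_i^{\tau'}$ is known immediately after $\tau$.

Several ingredients have precedents. The direction $\gamma_n$ is that of the sign-error algorithm of adaptive filtering \cite{gersho}. A step proportional to the largest distance travelled is the idea of the DoG method \cite{dog}. Estimation and averaging are put on separate time scales in \cite{zwb}. The probing motion plays the role of the zoom of a dynamic quantizer \cite{bl}, although here the sensor itself is never adjusted.

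\subsection{Convergence}
The ideal displacement of agent $i$ is $q_i^*(t)=q_1(t)+\tilde x_1(0)-\tilde x_i(0)$. For each $m$ it can be written as
\[
q_i^*(t)=\phi(t)^Tc_i^*(m)+\nu^*(t-T_m),\qquad c_i^*(m)=c^*+\big(\tilde x_1(0)-\tilde x_i(0)+\nu^*T_m\big)\mathbf e.
\]
Put $\tilde c_i=c_i-c_i^*$ and $\tilde\nu_i=\nu_i-\nu^*$ for followers, and $\tilde c_1=0$, $\tilde\nu_1=0$. Define
\[
\begin{gathered}
X(m)=\max_i\|\tilde c_i(m)\|,\qquad X_k=X(m_k),\qquad U_k=\ell_k\max_i|\tilde\nu_i(k)|,\\
F_k=\sigma k^32^{-k}+\exp(-k^2)+\max_i\sup_{t\ge T_{m_k}}|\zeta_i(t)|.
\end{gathered}
\]
Note that $F_k\to0$. By \eqref{pos},
\begin{equation}\label{rel}
\tilde x_j-\tilde x_i=(q_j-q_j^*)-(q_i-q_i^*)+\zeta_j-\zeta_i.
\end{equation}

Consider a link $(j,i)$ in block $m$ of stage $k$, and let $\Delta=\tilde c_j(m)-\tilde c_i(m)$. Agent $j$ does not probe at the instants of this link. Hence the values of $\tilde x_j-\tilde x_i$ sensed in step $n$ of the search are
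\begin{equation}\label{sensed}
a_l=\phi(t_l)^T(\Delta-\hat\Delta_n)+b_l,\qquad|b_l|\le b:=2(U_k+F_k).
\end{equation}
Both $a_l$ and $b_l$ are determined by the bits read before the round of that step.

\begin{lemma}\label{l2}
Let the graphs $G(n)$ be deterministic, let Assumption \ref{a2} hold, and fix $\varepsilon\in(0,1]$. Put
\[
C_0=\frac{8r(r+1)}{\kappa^2\alpha^2},\quad c_0=\frac{\kappa\alpha^2}{16r^2},\quad\delta=\varepsilon\|\Delta\|+C_0b,\quad A=\|\Delta\|+\delta.
\]
There is $k_0$, depending only on $\kappa,\alpha,r,\varepsilon$, such that each search in a stage $k\ge k_0$ has the following properties with probability at least $1-16^k\exp(-c_0k^2/2)$:
\begin{enumerate}
\item[(i)] all its iterates satisfy $\|\hat\Delta_n\|\le3A$;
\item[(ii)] if it is complete and $A\le\exp(k^{5/2})$, its last iterate is within $2\delta$ of $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $L=4^k$, $\mu=c_0k^32^{-k}$ and $D_n=\|\Delta-\hat\Delta_n\|$. Let $\mathcal G_n$ be generated by the bits read before the round of step $n$. Let $\upsilon_n=(\Delta-\hat\Delta_n)/D_n$, with $\upsilon_n=0$ if $D_n=0$. Note that $A\le2\delta/\varepsilon$. Throughout, $k$ is large in terms of $\kappa,\alpha,r,\varepsilon$.

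{\it Drift.} Suppose that $D=D_n\ge\delta$. Then $b\le\alpha D/2$. By \eqref{pe} and \eqref{sensed}, $|a_l|\ge\alpha D/2$ for some $l$, and $|a_l|\le(r+1)D$ for all $l$. Since $a_l$ is $\mathcal G_n$-measurable, $\bar s_l=\E[s_l\mid\mathcal G_n]$ satisfies \eqref{noise}. Thus
\[
\sum_la_l\bar s_l\ge\frac{\kappa\alpha^2D^2}{4(D+\sigma)},\qquad|\bar s_l|\le\frac{(r+1)D}{\kappa(D+\sigma)},
\]
the second bound being trivial if $\sigma=0$. Using $D\ge C_0b$, we get
\[
r^2D\,\E[\upsilon_n^T\gamma_n\mid\mathcal G_n]=\sum_l(a_l-b_l)\bar s_l\ge\frac{\kappa\alpha^2D^2}{8(D+\sigma)}.
\]
Also $D\ge\sigma k^32^{-k}$, so $D/(D+\sigma)\ge k^32^{-k}/2$. Therefore
\begin{equation}\label{drift}
\E[\upsilon_n^T\gamma_n\mid\mathcal G_n]\ge\mu\qquad\text{whenever }D_n\ge\delta.
\end{equation}

{\it Fluctuations.} The martingale differences $Y_n=\upsilon_n^T\gamma_n-\E[\upsilon_n^T\gamma_n\mid\mathcal G_n]$ lie, conditionally, in intervals of length $2$. For $M\ge1$ we have $(M\mu/4+2^k/k)^2\ge Mc_0k^2$. Apply the Azuma--Hoeffding inequality to each of the at most $16^k$ intervals of steps. With the stated probability,
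\begin{equation}\label{event}
\sum_{n_1\le n<n_2}(Y_n+\mu/4)\ge-2^k/k\qquad\text{for all }n_1<n_2.
\end{equation}
We work on this event. The sequence $\rho_n$ is positive and nondecreasing, so summation by parts in \eqref{event} gives
\begin{equation}\label{abel}
\sum_{n_1\le n<n_2}\rho_n(Y_n+\mu/4)\ge-\rho_{n_2-1}2^k/k.
\end{equation}

Suppose that $D_n\ge\delta$ and $\rho_n\le3A$. Then $2^{-k}\rho_n/(2D_n)\le3\cdot2^{-k}/\varepsilon\le\mu/4$. From $D_{n+1}\le(D_{n+1}^2+D_n^2)/(2D_n)$, \eqref{search} and \eqref{drift},
\[
D_{n+1}\le D_n-2^{-k}\rho_n\upsilon_n^T\gamma_n+\frac{4^{-k}\rho_n^2}{2D_n}
\le D_n-\frac\mu22^{-k}\rho_n-2^{-k}\rho_n\Big(Y_n+\frac\mu4\Big).
\]
If both conditions hold for $n_1\le n<n_2$, summing and using \eqref{abel} yields
\begin{equation}\label{descent}
D_{n_2}\le D_{n_1}-\frac\mu22^{-k}\sum_{n_1\le n<n_2}\rho_n+\frac{\rho_{n_2-1}}k.
\end{equation}

{\it Proof of (i).} We show by induction that $\rho_n\le3A$. We have $\rho_0=\exp(-k^2)\le A$. Assume the bound for $n<n_2$, and let $n_1\le n_2$ be the least index such that $D_n\ge\delta$ for all $n_1\le n<n_2$. If $n_1=0$, then \eqref{descent} gives $D_{n_2}\le\|\Delta\|+3A/k\le2A$. If $n_1>0$, then $D_{n_1-1}<\delta$, and
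\begin{equation}\label{trap}
D_{n_2}\le\delta+3A2^{-k}+3A/k\le2\delta.
\end{equation}
In both cases $\|\hat\Delta_{n_2}\|\le\|\Delta\|+D_{n_2}\le3A$.

{\it Proof of (ii).} If $D_n<\delta$ for some $n<L$, then \eqref{trap} with $n_2=L$ is the claim. Otherwise put $R_n=\rho_0+\dots+\rho_{n-1}$. For $1\le n\le L$, \eqref{descent} gives
\[
\rho_n\ge\|\hat\Delta_n\|\ge D_0-D_n\ge\frac\mu22^{-k}R_n-\rho_n.
\]
Hence $R_{n+1}\ge(1+\mu2^{-k}/4)R_n$, and
\[
R_L\ge\exp(-k^2)\Big(1+\frac{c_0k^3}{4L}\Big)^{L-1}\ge\exp\Big(\frac{c_0k^3}8-k^2\Big).
\]
For large $k$ this contradicts $R_L\le3AL\le3\cdot4^k\exp(k^{5/2})$.
\end{proof}

\begin{proposition}\label{p2}
Let Assumptions \ref{a1} and \ref{a2} hold, and apply the controller \eqref{imd}, \eqref{local}, \eqref{search}--\eqref{blend} to \eqref{agent}. For every initial state of the agents and of the exosystems, the following hold almost surely.
\begin{enumerate}
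\item[(i)] $\mathcal E(t)\to0$ and $\xi(t)\to0$. The signals $u_i$ and $v_i^r$ are bounded and continuously differentiable, and $\dot v_i^r-\dot v^*\to0$.
\item[(ii)] If the local loops satisfy $y_i(t)=O(t^{-\beta})$ for all $i$ and some $\beta>0$, then
\[
\mathcal E(t)=O\big(\sigma\,t^{-1/2}\log^4t+t^{-\beta}\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\varepsilon=(2N)^{-N}/8$. Stage $k$ contains at most $N^2k$ searches per coordinate. By the Borel--Cantelli lemma, almost surely the conclusions of Lemma \ref{l2} hold for all searches in all sufficiently late stages. Fix such an outcome. Below, $k$ is large and $C$ denotes constants independent of $k$ and $m$.

{\it Step 1: a rough bound.} Equation \eqref{avg} gives, for followers,
\begin{equation}\label{err}
\tilde c_i(m+1)=\tilde c_i(m)+\ell_k\tilde\nu_i(k)\mathbf e+\frac1N\sum_{j\in\mathcal C_i(m)}\hat\Delta_{ij}.
\end{equation}
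Equation \eqref{slope} remains true with $\tilde\nu_i,\tilde c_i$ in place of $\nu_i,c_i$. Since $\ell_{k+1}\le8\ell_k$,
\begin{equation}\label{U}
U_{k+1}\le\frac8k(X_k+X_{k+1}).
\end{equation}
By Lemma \ref{l2}(i), all search iterates in block $m$ obey
\begin{equation}\label{probe}
\|\hat\Delta_{ij}\|\le3A\le C\big(X(m)+U_k+F_k\big).
\end{equation}
By \eqref{err}--\eqref{probe}, the quantity $1+X(m)+U_k$ grows at most by a factor $C^k$ in the course of stage $k$ and the passage to stage $k+1$. It is therefore at most $\exp(Ck^2)$ during stage $k$. Hence $A\le\exp(k^{5/2})$ in all late stages, and Lemma \ref{l2}(ii) applies to every complete search in them.

{\it Step 2: contraction within a stage.} We can now write \eqref{err} as
\begin{equation}\label{cons}
\tilde c_i(m+1)=\sum_jQ_{ij}(m)\tilde c_j(m)+o_i(m),\qquad\|o_i(m)\|\le4\varepsilon X(m)+C(U_k+F_k).
\end{equation}
Here $Q_{ij}(m)=1/N$ for $j\in\mathcal C_i(m)$, the other off-diagonal entries are zero, and the rows sum to one. In particular $Q_{ii}(m)\ge1/N$. For the leader we take $\mathcal C_1(m)=\emptyset$ and $o_1(m)=0$.

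Let $I$ be a nonempty set of followers. In every window of $H$ rounds, some graph $G(n)$ contains a link entering $I$ from outside. For $k\ge HN^2$, a block contains $N^24^k$ disjoint windows. So in each block, some link entering $I$ completes its search.

Consequently, in the products $Q(m+n-1)\cdots Q(m)$, the support of the first column grows with $n$ until it contains all agents, and its nonzero entries are at least $N^{-n}$. A product of $N$ consecutive matrices thus contracts the norm $\max_i\|\cdot\|$ by the factor $1-N^{-N}$ on vectors whose leader component is zero.

From \eqref{cons}, $X(m+1)\le2X(m)+C(U_k+F_k)$. Over $N$ consecutive blocks of stage $k$ we obtain
\[
X(m+N)\le\big(1-N^{-N}+4\varepsilon2^N\big)X(m)+C(U_k+F_k).
\]
The coefficient of $X(m)$ equals $1-N^{-N}/2$. So there is $\varrho\in(0,1)$ such that
\begin{equation}\label{stage}
X(m_k+n)\le C\varrho^nX_k+C(U_k+F_k),\qquad0\le n\le k.
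\end{equation}

{\it Step 3: contraction across stages.} Combining \eqref{U} with \eqref{stage} for $n=k$ gives
\[
X_{k+1}\le\frac Ck(X_{k-1}+X_k)+CF_k.
\]
Let $\bar F_k\ge F_k$ be any sequence with $\sup_k\bar F_k/\bar F_{k+1}<\infty$. The ratios $Z_k=X_k/\bar F_k$ satisfy $Z_{k+1}\le\frac14(Z_{k-1}+Z_k)+C$ for large $k$, and so are bounded. By \eqref{U}, \eqref{stage} and \eqref{probe}, the quantities $U_k$, $X(m)$ and all search iterates are $O(\bar F_k)$, uniformly in stage $k$.

{\it Step 4: continuous time.} For an instant $\tau$ of stage $k$ and $|t-\tau|\le T$, Step 3 shows that $P_i^\tau-q_i^*$ and its first two derivatives are $O(\bar F_k)$. The gaps between consecutive instants are at most $T$ and are bounded away from zero. By \eqref{blend} and $\bar F_{k-1}=O(\bar F_k)$, the same bounds hold for $q_i-q_i^*$ on every gap that ends in stage $k$. Moreover,
\[
\dot x_i-v^*=\dot q_i-\dot q_i^*+y_i-\zeta_i,\qquad\dot v_i^r-\dot v^*=\ddot q_i-\ddot q_i^*-y_i+\zeta_i.
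\]
Together with \eqref{rel}, this shows that on such gaps $\mathcal E$ and $\dot v_i^r-\dot v^*$ are
\[
O\Big(\bar F_k+\max_i\big(|y_i(t)|+|\zeta_i(t)|\big)\Big).
\]

For (i), take $\bar F_k=\max_{j\le k}2^{j-k}F_j$. This sequence tends to zero and satisfies $\bar F_k\le2\bar F_{k+1}$. Boundedness and regularity of $u_i$ and $v_i^r$ follow from \eqref{local}.

For (ii), $y_i=O(t^{-\beta})$ implies $\zeta_i=O(t^{-\beta})$. In stage $k\ge2$, the time $t$ lies between two positive constant multiples of $k^24^k$. We may therefore take $\bar F_k=\sigma k^32^{-k}+C(k^24^k)^{-\beta}$. Since $k^32^{-k}=O(t^{-1/2}\log^4t)$, the claim follows.
\end{proof}

\begin{remark}
Proposition \ref{p2} is an asymptotic statement. Its constants depend on the outcome, and we give no useful bound on the transient. A probe can be as large as the current error and is executed between reading instants, so no actuator limit prescribed in advance is guaranteed.
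\end{remark}

\subsection{A lower bound}
Call a controller {\it admissible} if it computes all $u_i$ and $v_i^r$ causally and deterministically from the bits, the outputs $y_i$ and the signal $v^*$, and if the closed loop has a unique solution on $[0,\infty)$ for each sequence of bits. It may be centralized. The next proof uses Le Cam's two-point method \cite{tsy}.

\begin{proposition}\label{p3}
In the sensing model above, with any deterministic availability of the links, let the bits be $\sign(a+\text{noise})$ with independent centered Gaussian noises of variance $\sigma^2>0$. For every admissible controller there is an initial state from which $\sqrt t\,\|\tilde x_2(t)-\tilde x_1(t)\|$ does not tend to zero in probability.
\end{proposition}
\begin{proof}
Fix all initial data except the first coordinate of $x_2(0)$, and let $\vartheta$ be the first coordinate of $\tilde x_2(0)-\tilde x_1(0)$. Positions affect the controller only through the bits. So, for a given sequence of bits, the displacements of the agents do not depend on $\vartheta$. The first coordinate of $\tilde x_2(t)-\tilde x_1(t)$ is therefore $\vartheta+\Psi_t$, where $\Psi_t$ is a function of the bits read up to time $t$.

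For $t\ge1$ there are at most $Rt$ such bits, with $R>0$ a constant. Put $\delta_t=\sigma/\sqrt{Rt}$. Given the earlier bits, replacing $\vartheta$ by $\vartheta+\delta_t$ changes each sensed value by at most $\delta_t$. By the chain rule and data processing, the Kullback--Leibler divergence between the two laws of the bits is at most $Rt\delta_t^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The events $\{|\vartheta+\Psi_t|<\delta_t/2\}$ and $\{|\vartheta+\delta_t+\Psi_t|<\delta_t/2\}$ are disjoint. Hence $\pi_t(\vartheta)=\Prob_\vartheta(|\vartheta+\Psi_t|\ge\delta_t/2)$ satisfies
\[
\pi_t(\vartheta)+\pi_t(\vartheta+\delta_t)\ge\tfrac12.
\]
Integrating over $[0,1]$ gives $\int_0^2\pi_t\ge1/4$ for large $t$. By dominated convergence, $\pi_t(\vartheta)$ cannot tend to zero for every $\vartheta\in[0,2]$.
\end{proof}

\section{Examples}\label{s5}
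{\it A sinusoidal velocity with constant disturbances.} Let $p=1$, $\mathcal L=\{1\}$, $\omega>0$ and
\[
\Phi=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix},\qquad\Gamma^v=(1\ \ 0),\qquad\Phi_i^d=0,\qquad\Gamma_i^d=1.
\]
All these exosystems are observable, yet $\Lambda_i=\R$ for every $i$, so \eqref{crit} fails. For two agents, any $\tilde z=\tilde x_2-\tilde x_1>0$ gives an equilibrium of \eqref{cl}, with $\xi=0$, $\tilde\theta=(1,-1)^T$ and $\tilde\eta_2=(0,1/\omega)^T$. By Corollary \ref{c1}, one extra integrator in each follower's velocity model restores global convergence on every connected undirected graph.

{\it Linear agents.} Suppose that $f_i$ and $h_i$ are linear and $g_i$ is constant, as in the simulations of \cite{jdp}. The local loop $(\xi_i,\tilde\theta_i)$ of Section \ref{s4} is then linear and time-invariant, so its vanishing output $y_i$ decays exponentially. Under Assumptions \ref{a1} and \ref{a2}, Proposition \ref{p2} gives $\mathcal E(t)=O(t^{-1/2}\log^4t)$ almost surely. When $\sigma=0$, as for exact or randomly flipped signs, the same controller makes $\mathcal E(t)$ decay faster than every power of $1/t$.

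\section{Conclusion}\label{s6}
On a fixed connected undirected graph, the controller of \cite{jdp} fails only when its internal models can hold a nonzero set of constant forces in balance. With one leader, extra integrators remove this possibility. Given labels and a common clock, the same task can be achieved exactly from sampled and noisy bits on directed switching graphs, under Assumptions \ref{a1} and \ref{a2}. It remains open whether the logarithmic gap between Propositions \ref{p2} and \ref{p3} can be closed, and whether the second result survives without a common clock or under prescribed actuator limits.

\appendix
\section{Standard tools}
{\it Differential inclusions} \cite{fil}. Let $F$ be upper semicontinuous with nonempty compact convex values, as is the right-hand side of \eqref{cl}. Then $\dot x\in F(x)$ has local solutions, and bounded solutions extend to $[0,\infty)$. A bounded solution approaches its $\omega$-limit set. This set is compact, and from each of its points there starts a solution that stays in it.

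{\it Barbalat's lemma.} A uniformly continuous integrable function on $[0,\infty)$ tends to zero.

{\it Azuma--Hoeffding inequality.} Let $Y_1,\dots,Y_M$ be martingale differences, each lying in an interval of length $2$ determined by the past. Then $\Prob(\sum_nY_n\le-x)\le\exp(-x^2/(2M))$ for $x>0$.

{\it Pinsker's inequality} \cite{tsy}. Two probability laws with Kullback--Leibler divergence $K$ have total variation distance at most $\sqrt{K/2}$.

\end{document}
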